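# Asymptotic Identification of Cumulative Path-Specific Effects in Longitudinal Studies with Repeated Treatments and Smooth Recanting Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-specific effects with a recanting witness, including natural indirect effects under time-varying confounding, are generally not identified. We show that repeated binary treatments overcome this obstruction for a cumulative version of these effects when visits are frequent. We assume independent structural errors, positivity, real-valued witnesses, and smooth dependence on earlier real-valued intermediate variables. Neither monotonicity nor rank preservation is required. The average of the pure and total versions of a path-specific effect then equals an explicit observed-data functional, up to the cube of the size of the individual-level treatment effect. Suppose further that there are $K$ visits, that variables move on the diffusion scale, and that each treatment directly affects a bounded number of real-valued variables. Switching the treatments one at a time splits the total effect exactly into a cumulative path-specific effect and its complement, each identified to within $O(K^{-1/2})$. This rate is sharp. In the worst case, every unequal weighting of the pure and total versions remains unidentified at constant order, as does the natural effect of switching all treatments together. With two further derivatives, the real-valued variables enter only through their conditional means and variances, to the same accuracy.

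**Key words:** Causal mediation analysis; Edge g-formula; Longitudinal data; Natural indirect effect; Partial identification; Recanting witness.

## 1. Introduction

A basic question in a longitudinal study is how much of a treatment's effect passes through a repeatedly measured mediator. Natural indirect effects express this question through nested counterfactuals (Robins and Greenland, 1992; Pearl, 2001). When treatment affects a confounder of the mediator and the outcome, that confounder is a *recanting witness*, and the effect is generally not identified (Avin et al., 2005; Shpitser, 2013). Time-varying covariates typically play this role (VanderWeele and Tchetgen Tchetgen, 2017).

Ou, He, and Nabi (2026) define nested counterfactuals for arbitrary path collections with repeated treatments. They develop efficient inference for collections without a witness, which are identified by the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016). In their smoking application, this covers pathways that begin with an effect on body mass index. It does not cover the collection of all pathways that pass through body mass index.

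Three approaches to witnesses are established. The first restricts the joint law of the witness's counterfactuals, or rules out interactions (Robins and Richardson, 2010; Tchetgen Tchetgen and VanderWeele, 2014; Daniel et al., 2015). The second gives bounds; Levis and Bonvini (2026) obtain sharp ones for a point treatment by optimal transport. The third replaces counterfactual values by random draws (VanderWeele and Tchetgen Tchetgen, 2017; Díaz, 2024). Randomized indirect effects can be nonzero when no individual experiences mediation (Miles, 2023), and recanting-twin effects can differ in sign from natural effects (Le et al., 2026).

We keep the individual-level counterfactuals and use the repetition of treatment. Treatments are switched one occasion at a time. At each occasion we average the pure and total path-specific effects, and we then sum over occasions. There are three contributions.

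*First,* for real-valued witnesses with smooth structural equations, we identify the averaged effect up to a cubic error. The constant depends on a total smoothness bound, and not otherwise on the number of variables or paths.

*Second,* in a design with $K$ frequent visits, we identify the cumulative effect to within $O(K^{-1/2})$. Treatment may rearrange individuals' next responses arbitrarily, so a single occasion can have individual effects of order $K^{-1/2}$. Quadratic errors would then add up to a constant, which is why a first-order approximation is insufficient. With more smoothness, conditional means and variances can replace the full conditional laws of the real-valued variables.

*Third,* we show that the rate is sharp, that only the equal weighting works, and that neither structural smoothness nor the exclusion of categorical witnesses can be dropped.

Several ingredients are known. Averaging the two natural effects is common practice (Imai et al., 2010). Effects are accumulated over time in dynamic path analysis (Fosen et al., 2006), and over the levels of one exposure by Kawakami and Tian (2026). Our functional is a nonparametric form of Wright's (1934) path rule. Its factors come from the identity between quantile derivatives and average structural derivatives (Hoderlein and Mammen, 2007); see also Chesher (2003) and, for stochastic flows, Elworthy and Yor (1993). The cancellation we use is the one behind the integral of Stratonovich (1966). The proofs also adapt moment bounds for stochastic flows (Kunita, 1990) and Lindeberg's replacement method.

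Section 2 gives the cubic bound. Sections 3 and 4 treat frequent visits and the regression-based representation. Section 5 gives the converse results, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2. Target parameter and identification

We observe binary treatments $A_1,\dots,A_K$, interleaved with ordered intermediate variables $X_1,\dots,X_J$, and an outcome $Y=X_{J+1}$. Everything is conditional on baseline covariates, which we suppress. If the constants below are uniform in those covariates, the bounds also hold after averaging over them.

Each intermediate variable is *real*, with state space $\mathbb R$, or *categorical*, with finitely many values. Let $\mathcal R$ index the real ones. Let $\mathcal T$ index the categorical ones together with $J+1$, and call these nodes *terminal*. The structural equations are
$$X_j=f_j(\mathbf A,X_{<j},\epsilon_j),$$
where $f_j$ depends only on $\epsilon_j$ and the parents of $X_j$ in a causal DAG. The errors may have any dimension.

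### 2.1 Path-specific effects

A *route* is an increasing sequence $q=(j_1,\dots,j_r)$ with $j_r\in\mathcal T$ and all other entries in $\mathcal R$. A path from a treatment to $Y$ is proper if it meets no other treatment. Every proper path begins with exactly one route, obtained by dropping the treatment and stopping at the first terminal node. A set $\rho$ of routes represents the paths that begin with a member of $\rho$.

Fix active and reference histories $\mathbf a,\mathbf a'$. For a route $q$ starting at $j$, define
$$X^q=f_j\Big(\mathbf a^q,\ \{X^{(i,q)}\}_{i\in\mathcal R,\,i<j},\ \{X^{(i)}\}_{i\in\mathcal T,\,i<j},\ \epsilon_j\Big),\tag{1}$$
where $\mathbf a^q=\mathbf a$ if $q\in\rho$ and $\mathbf a^q=\mathbf a'$ otherwise. This is the recursion of Ou et al. (2026) for these collections. The path-specific mean is $\psi^\rho=E\{X^{(J+1)}\}$.

A variable is a recanting witness if two paths coincide up to that variable and exactly one of them is in the collection. When $\mathbf a$ and $\mathbf a'$ differ at one occasion, route sets represent exactly the collections of paths from that treatment with no categorical witness. Any number of real witnesses is allowed.

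For $\alpha\in[0,1]$, our target is
$$\theta^\rho_\alpha(\mathbf a,\mathbf a')=(1-\alpha)\{\psi^\rho-EY(\mathbf a')\}+\alpha\{EY(\mathbf a)-\psi^{\rho^c}\}.\tag{2}$$
We call $\theta^\rho_{1/2}$ the *symmetric* effect. It satisfies $\theta^\rho_{1/2}+\theta^{\rho^c}_{1/2}=EY(\mathbf a)-EY(\mathbf a')$.

For example, suppose all intermediate variables are real and $\rho$ contains the routes that meet a mediator process $\bar M$. Then $\psi^\rho=EY\{\mathbf a',\bar M(\mathbf a)\}$, and $\theta^\rho_0$ and $\theta^\rho_1$ are the pure and total natural indirect effects.

### 2.2 Assumptions

Let $\eta_j(\mathbf b,x)$ be the mean of $f_j(\mathbf b,x,\epsilon_j)$, or its vector of category probabilities if $X_j$ is categorical. For real $j$, let $F_j(\cdot\mid\mathbf b,x)$ be its distribution function and put $e_j=f_j-\eta_j$.

Fix a smoothness order $R\in\{3,5\}$. At a real node, $\|\cdot\|$ is the $L^{2R}$ norm over $\epsilon_j$. At a categorical node it is the $\ell^1$ norm, and at the outcome it is the absolute value.

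Each node $j$ has weights $\lambda_{ji}\ge0$ on its real predecessors, with $\sum_i\lambda_{ji}\le1$. For a tuple $I$ of real predecessors, $\partial_I$ is the corresponding partial derivative in $x$, and $\lambda_{jI}=\prod_{i\in I}\lambda_{ji}$. Empty products equal one.

The following conditions are imposed at each treatment history $\mathbf b$ being compared.

**A1. Independent errors.** The errors of all nodes, including the treatments, are mutually independent.

**A2. Positivity.** The support of the observed parents of each $X_j$ contains every point whose treatment coordinates agree with $\mathbf b$.

**A3. Smoothness.** The functions $\eta_j$ and $e_j(\cdot,\epsilon_j)$ are $C^R$ in the real coordinates of $x$, and $|\eta_{J+1}|\le1$. There are constants $h_j\ge0$ such that, for all $x$ and all real $j$,
$$\sum_i\sup_x|\partial_i\eta_j|\le1+h_j,\qquad |\partial_I\eta_j|\le h_j\lambda_{jI}\quad(2\le|I|\le R),$$
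$$\|\partial_Ie_j\|\le h_j^{1/2}\lambda_{jI}\quad(1\le|I|\le R).\tag{3}$$
For terminal $j$, $\|\partial_I\eta_j\|\le h_j\lambda_{jI}$ for $1\le|I|\le R$. Write $H=\sum_jh_j$.

For a fixed graph, suitable $h_j$ exist whenever these derivatives are bounded in norm. The only part of A3 that goes beyond the observed law is the smoothness of $e_j$.

Define the *mechanism* $m_j(\mathbf b)$ to be $f_j(\mathbf b,\cdot,\cdot)$ at a real node and $\eta_j(\mathbf b,\cdot)$ at a terminal node. For a function $g$ of the same type, let
$$[\![g]\!]_j=\inf\{c:\ \|\partial_Ig(x)\|\le c\lambda_{jI}\text{ for all }x\text{ and }0\le|I|\le R-1\}.$$
The size of the treatment contrast is
$$\delta=\sum_j\delta_j,\qquad\delta_j=[\![m_j(\mathbf a)-m_j(\mathbf a')]\!]_j.$$
At a real node, $\delta_j$ measures the individual-level direct effect of treatment.

### 2.3 The identifying functional

For a route $q$ and $\mathbf b\in\{\mathbf a,\mathbf a'\}$, define
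$$w_q(\mathbf b)=\int\kappa_{J+1}(x)\prod_{j=1}^J\kappa_j(dx_j\mid x_{<j}).\tag{4}$$
The factors are as follows, with dependence on $x_{<j}$ suppressed.

| Position of $j$ | Real node | Terminal node |
|---|---|---|
| Not on $q$ | $F_j(dx_j\mid\mathbf b)$ | $\eta_j(\mathbf b)$ |
| First on $q$ | $\{F_j(x_j\mid\mathbf a')-F_j(x_j\mid\mathbf a)\}\,dx_j$ | $\eta_j(\mathbf a)-\eta_j(\mathbf a')$ |
| Directly after $i$ on $q$ | $-\partial_iF_j(x_j\mid\mathbf b)\,dx_j$ | $\partial_i\eta_j(\mathbf b)$ |

Here $-\partial_iF_j\,dx_j$ denotes the finite signed measure $\nu_{ij}$ satisfying $\int g'\,d\nu_{ij}=\partial_i\int g\,dF_j$ whenever $g'$ is continuous with compact support. It exists under A3. Thus (4) is the g-formula with the factors along $q$ replaced. Put
$$W^\rho(\mathbf a,\mathbf a')=\frac12\sum_{q\in\rho}\{w_q(\mathbf a)+w_q(\mathbf a')\}.$$

**Theorem 1 (Identification to third order).** *Suppose A1–A3 hold with $R=3$ and $\delta<\infty$. Then $W^\rho$ is determined by the observed law. There is a constant $C$, depending only on an upper bound for $H$, such that for every route set $\rho$ and every $\alpha\in[0,1]$,*
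$$|\theta^\rho_\alpha-W^\rho|\le C\big(\delta^3+|\alpha-\tfrac12|\,\delta^2\big).$$

To see why symmetry matters, consider one witness with reference value $X$ and active value $X^*$. Let $G(x,y)$ be the mean outcome when the witness sends $x$ along $\rho$ and $y$ along the other paths. Taylor expansion gives
$$\tfrac12\{G(X^*,X)-G(X,X)+G(X^*,X^*)-G(X,X^*)\}=\int_X^{X^*}\partial_1G(x,x)\,dx+O(|X^*-X|^3).$$
The mean of the integral depends only on the marginal laws of $X$ and $X^*$. With further witnesses downstream, $G$ is itself unidentified, but $\partial_1G(x,x)$ is identified. The proof controls the remainder over all versions of all witnesses.

## 3. Repeated treatments and asymptotic properties

Let $\mathbf a^k$ assign treatment at the first $k$ occasions and no treatment afterwards. For route sets $\rho_1,\dots,\rho_K$, define the *cumulative effect*
$$\Theta_\alpha=\sum_{k=1}^K\theta^{\rho_k}_\alpha(\mathbf a^k,\mathbf a^{k-1}).\tag{5}$$
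This covers every collection of proper paths with no categorical witness. The symmetric cumulative effects of a collection and its complement add up exactly to $EY(\mathbf 1)-EY(\mathbf 0)$.

The quantity $\Theta_\alpha$ is the mean of a nonnegative combination of individual-level path-specific contrasts. It is therefore zero if those contrasts vanish for everyone, and nonnegative if they are nonnegative for everyone. These are the analogues of the sharp null and monotonicity criteria of Miles (2023).

A *frequent-visit design* with constant $B$ satisfies the following conditions at $\mathbf a^0,\dots,\mathbf a^K$.

**D1.** $J\le BK$, $h_j\le B/K$ for $j\le J$, and $h_{J+1}\le B$.

**D2.** At each real node, $\|e_j\|\le(B/K)^{1/2}$ for all $x$. For each $k$,
$$\sum_j[\![\eta_j(\mathbf a^k)-\eta_j(\mathbf a^{k-1})]\!]_j\le B/K.$$

**D3.** Each treatment has at most $B$ real children in the DAG.

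Condition D2 concerns only the observed law. It gives each visit a share of order $1/K$ of the variability and of the mean treatment effect. Condition D1 puts the dependence on earlier variables on the same scale. No condition links a child's response under treatment to the same individual's response without treatment.

The leading example has a fixed number of variables, recorded at every visit:
$$X_{k,r}=X_{k-1,r}+K^{-1}b_r(A_k,\mathbf X_{k-1})+K^{-1/2}s_r(A_k,\mathbf X_{k-1},\epsilon_{k,r}),\qquad Es_r=0.\tag{6}$$
Suppose the outcome regression depends only on $\mathbf X_K$ and is bounded by one. If it, $b_r$, $s_r$, and their first $R$ derivatives are bounded in norm, then A3 and D1–D3 hold with $B$ free of $K$; take equal weights on the preceding visit. Nonlinear feedback and interactions are allowed. The functions $s_r(0,\cdot,\cdot)$ and $s_r(1,\cdot,\cdot)$ may be unrelated, and neither has to preserve ranks as the state changes.

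**Theorem 2 (Identification of cumulative effects).** *Suppose A1–A3 and D1–D3 hold with $R=3$. There is a constant $C$, depending only on $B$, such that for all $\rho_1,\dots,\rho_K$,*
$$\Big|\Theta_{1/2}-\sum_{k=1}^KW^{\rho_k}(\mathbf a^k,\mathbf a^{k-1})\Big|\le CK^{-1/2}.$$
*If also $\delta\le B/K$ for each consecutive pair of histories, the bound improves to $CK^{-2}$.*

The identified set of $\Theta_{1/2}$ in this class thus has diameter at most $2CK^{-1/2}$. Since $W^\rho$ is a sum over routes, symmetric cumulative effects are also asymptotically additive over any fixed number of disjoint collections.

## 4. Regression-based representation and estimation

Formula (4) involves conditional distributions and possibly exponentially many routes. The next result shows that a working model needs only two correct conditional moments at each real node.

Put $\sigma_j^2=Ee_j^2$ at real nodes and $\sigma_j^2=0$ at terminal nodes. Mark the quantities of a second structural model by tildes. Define $r_j=(\eta_j-\tilde\eta_j,\ \sigma_j^2-\tilde\sigma_j^2)$ and
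$$\mathcal E=\sum_j\Big\{[\![r_j(\mathbf a^0)]\!]_j+\sum_{k=1}^K[\![r_j(\mathbf a^k)-r_j(\mathbf a^{k-1})]\!]_j\Big\},$$
where the norm of a pair is the sum of its two norms.

**Theorem 3 (Two conditional moments suffice).** *Suppose two models on the same DAG satisfy A1, A3, and D1–D3 with $R=5$, the same $B$, and the same weights. Then, for all $\rho_1,\dots,\rho_K$,*
$$|\Theta_{1/2}-\tilde\Theta_{1/2}|\le C(K^{-1/2}+\mathcal E),$$
*where $C$ depends only on $B$.*

This justifies a simple plug-in estimator. Fit the regressions $\eta_j$ and $\sigma_j^2$, give each real node the working equation $X_j=\hat\eta_j+\hat\sigma_jN_j$ with standard normal $N_j$, and evaluate (5) in that model. For natural indirect effects, each Monte Carlo draw needs four trajectories per occasion.

If the fitted model satisfies the conditions of Theorem 3, its error is at most $C(K^{-1/2}+\mathcal E)$, apart from simulation error. Its normality and rank preservation may both be false. In (6), $\mathcal E$ is bounded by a constant times the $C^4$ errors in $b_r$, $Es_r^2$, and the outcome regression. The first two can be pooled across visits, and no product of inverse treatment probabilities appears.

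## 5. Limits of identification

In this section all effects are natural indirect effects through a mediator process.

**Theorem 4.** *There are absolute constants $B,c>0$ with the following property. For every $K\ge1$, every $\alpha\in[0,1]$, and each item below, there are two models with the same observed law for which the item holds. Except as stated, both satisfy A1–A3 and D1–D3 with $R=5$, and all intermediate variables are real.*

1. *Their values of $\Theta_\alpha$ differ by at least $c|\alpha-\tfrac12|$.*
2. *Their values of $\Theta_{1/2}$ differ by at least $cK^{-1/2}$.*
3. *Their values of $\theta_\alpha(\mathbf 1,\mathbf 0)$ differ by at least $c$.*
4. *If the bound (3) is dropped, their values of $\Theta_{1/2}$ differ by at least $c$.*
5. *If a categorical witness is allowed, their values of $\Theta_{1/2}$ differ by at least $c$.*

Theorems 2 and 4 together give a characterization. For every sufficiently large $B$, the worst-case diameter of the identified set of $\Theta_\alpha$ tends to zero if and only if $\alpha=1/2$. In that case its exact order is $K^{-1/2}$.

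## 6. Discussion

The choice between pure and total natural effects is usually treated as a matter of interpretation. With repeated treatments and smooth real-valued witnesses, it also decides identification. Each cumulative version contains an unidentified term of constant order, and the two terms cancel in the average.

The cumulative effect differs from the natural effect of switching the whole history at once. They agree in linear models with additive errors, but Theorem 4 shows that the latter remains unidentified in general. Independence of the errors and the smoothness condition (3) cannot be verified from the observed law. The constants in our proofs grow exponentially with $H$, so the bounds may be loose when there are few visits.

Theorem 3 bounds estimation error but supplies no limiting distribution. Efficient inference as both the sample size and the number of visits grow is left open.

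---

# Supplementary Materials

## S1. Proofs

We use two facts.

**(F1)** If $p\ge2$, $U,V\in L^p$, and $E(V\mid U)=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$ (Rio, 2009, Proposition 2.1).

**(F2)** If $Z(t)$ is integrable and pathwise $C^1$, with $\sup_t\|Z'(t)\|_2<\infty$, then $EZ(t)$ is $C^1$ with derivative $EZ'(t)$. This follows from Fubini's theorem and uniform integrability. In particular, $E\partial_Ie_j=0$ under A3.

### S1.1 Uniform derivative bounds

A *system* $m=(m^q)$ assigns to each route $q$ starting at $j$ a mechanism for node $j$ that satisfies A3. At a real node, all these mechanisms share the error $\epsilon_j$. At a categorical node, the mechanism is a probability vector. Convex combinations of systems are systems.

Fix values $z$ of the categorical variables. For $q$ starting at $j$, let the input vector $x^q$ have coordinates $X^{(i,q)}$ for real $i<j$ and $z_i$ for categorical $i<j$. For real $j$, put $X^q=m^q(x^q,\epsilon_j)$. For terminal $j$, put $P_j=m^{(j)}(x^{(j)})$, evaluated at category $z_j$ when $j\le J$. Define
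$$\Psi(m)=E\sum_z\prod_{j\in\mathcal T}P_j.\tag{S1}$$
Each terminal node has one version in (1). Hence A1 gives $\Psi(m)=\psi^\rho$ when $m^q=m_j(\mathbf a^q)$.

A *direction* $g=(g^q)$ is a family of $C^R$ functions of the same types, without sign constraints, such that
$$|g|=\sum_j|g|_j<\infty,\qquad |g|_j=\max_{q\text{ starting at }j}[\![g^q]\!]_j.$$
Define $D^r\Psi(m)[g_1,\dots,g_r]$ by substituting $m+\sum_st_sg_s$ in (S1) and applying $\partial_{t_1}\cdots\partial_{t_r}$ at $t=0$ inside the expectation. This is symmetric and multilinear in the directions.

**Lemma S1.** *For $1\le r\le R$,*
$$|D^r\Psi(m)[g_1,\dots,g_r]|\le C\prod_{s=1}^r|g_s|,$$
*where $C$ depends only on an upper bound for $H$. If $m+tg$ is a system for $t\in[0,1]$ and $0\le r<R$, then $D^r\Psi(m+tg)[g_1,\dots,g_r]$ is $C^1$ in $t$, with derivative $D^{r+1}\Psi(m+tg)[g_1,\dots,g_r,g]$.*

*Proof.* For $S\subseteq\{1,\dots,r\}$, let $\partial_S$ denote differentiation in $(t_s)_{s\in S}$ at zero, with $z$ and the errors fixed. Put
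$$G_S=\prod_{s\in S}|g_s|,\qquad u_{j,S}=\sum_{s\in S}|g_s|_j\,G_{S\setminus\{s\}},$$
so that $\sum_ju_{j,S}=|S|G_S$. With $\pi$ ranging over set partitions, the chain rule gives
$$\partial_SX^q=\sum_{\pi\text{ of }S}\nabla^{|\pi|}m^q\big[(\partial_{S'}x^q)_{S'\in\pi}\big]+\sum_{s\in S}\ \sum_{\pi\text{ of }S\setminus\{s\}}\nabla^{|\pi|}g_s^q\big[(\partial_{S'}x^q)_{S'\in\pi}\big].\tag{S2}$$
The same formula holds for $\partial_SP_j$.

Call a joint law of $z$ and the real nodes' errors a *scheme* if it is generated in temporal order as follows. Each $\epsilon_j$ has its own law and is independent of the past. Each $z_j$ has an arbitrary conditional law given the past. For nonempty $S$, set $p=2R/|S|\in[2,10]$. Let $N_S(j)$ be the supremum of $\|\partial_SX^q\|_p$ over all schemes and all routes starting at a real node $i\le j$.

*Real nodes.* We prove $N_S(J)\le CG_S$ by induction on $|S|$. Split (S2) into its conditional mean given the past and a centered part. We bound both parts in $L^p$ using A3, Minkowski's inequality, Hölder's inequality, and $\sum_i\lambda_{ji}\le1$.

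- The one-block term of the first sum contributes at most $(1+h_j)N_S(j-1)$ to the mean and $h_j^{1/2}N_S(j-1)$ to the centered part.
- By the induction hypothesis, the other terms of that sum contribute at most $C_0h_jG_S$ and $C_0h_j^{1/2}G_S$, respectively.
- The second sum contributes at most $Cu_{j,S}$ to each part.

Put $n_j=\max\{N_S(j),C_0G_S\}$. The two parts have norms at most $(1+2h_j)n_{j-1}+Cu_{j,S}$ and $2h_j^{1/2}n_{j-1}+Cu_{j,S}$. By (F1) and the triangle inequality in $\mathbb R^2$,
$$n_j\le\{(1+2h_j)^2+36h_j\}^{1/2}n_{j-1}+Cu_{j,S}\le e^{20h_j}n_{j-1}+Cu_{j,S}.$$
At a categorical node, $n_j=n_{j-1}$. Iterating from $n_0=C_0G_S$ proves the claim.

*Terminal nodes.* Put $V_{j,S}=\sum_{z_j}|\partial_SP_j|$, omitting the sum for $j=J+1$. This is a function of the past of node $j$. By (S2), A3, and the bound just proved, under every scheme
$$\|V_{j,S}\|_{2R/|S|}\le C(h_jG_S+u_{j,S}).\tag{S3}$$

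By Leibniz's rule, the derivative of $\prod_jP_j$ is a sum over partitions $\pi$ of $\{1,\dots,r\}$ and assignments of the blocks $S\in\pi$ to distinct nodes $j_S$. Fix one term and take absolute values. At each differentiated categorical node, $|\partial_SP_j|/V_{j,S}$ is a conditional probability of $z_j$; choose it arbitrarily when $V_{j,S}=0$. Together with the undifferentiated categorical factors, these probabilities define a scheme. An undifferentiated outcome factor is at most one.

The term therefore contributes at most $E\prod_{S\in\pi}V_{j_S,S}$ under that scheme. Apply Hölder's inequality and (S3), and sum over the $j_S$. The result is at most $\prod_{S\in\pi}C(H+R)G_S$. Summing over the boundedly many partitions proves the bound.

Finally, each fixed $z$ defines a scheme, and $\sum_{S\in\pi}|S|/(2R)\le1/2$. The differentiated integrands are therefore bounded in $L^2$ along any segment of systems. Fact (F2) gives the last assertion. $\square$

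### S1.2 Identification results

Under A1, $\epsilon_j$ is independent of the parents of $X_j$. Thus $F_j$ and $\eta_j$ are versions of observed conditional laws and regressions. The former are weakly continuous in the real inputs, and the latter are continuous. By A2, the observed law determines them at every input.

By (F2), $\partial_iEg(f_j)=E\{g'(f_j)\partial_if_j\}$ whenever $g'$ is continuous with compact support. Hence
$$\nu_{ij}(\,\cdot\,)=E\{\partial_if_j\,1(f_j\in\cdot\,)\}.\tag{S4}$$
Such test functions determine a finite signed measure, so $\nu_{ij}$ is identified. All kernels in (4) have bounded total variation; for the first factor this follows from $\delta_j<\infty$. Therefore $W^\rho$ is well defined and identified. Condition A2 is not used again in the upper bounds.

For a function $g$ at node $j$, let $g^{[j]}$ be the direction equal to $g$ on all routes starting at $j$ and zero elsewhere. Let $g^{[j,\rho]}$ be its restriction to routes in $\rho$. Put
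$$W_j(\mathbf b)=\sum_{q\in\rho:\,j_1=j}w_q(\mathbf b),\qquad\Delta_j=m_j(\mathbf a)-m_j(\mathbf a').$$

Call a system *plain* if $m^q=m_j$ depends only on the first node $j$ of $q$. All versions of a node then coincide. With $z$ fixed, a perturbation of $m^q$ travels only along $q$. For a plain system, the chain rule therefore gives
$$D\Psi(m)[g^{[j,\rho]}]=E\sum_z\ \sum_{q\in\rho:\,j_1=j}\ g\prod_{s=2}^r\partial_{j_{s-1}}m_{j_s}\prod_{l\in\mathcal T\setminus\{j_r\}}m_l,\tag{S5}$$
where $q=(j_1,\dots,j_r)$ and every function is evaluated along the common trajectory.

**Lemma S2.** *Let $m$ be plain, with $m_j=m_j(\mathbf a')$ and $m_l=m_l(\mathbf b)$ for $l\ne j$. Then*
$$\int_0^1D\Psi(m+s\Delta_j^{[j]})[\Delta_j^{[j,\rho]}]\,ds=W_j(\mathbf b).$$

*Proof.* For terminal $j$, (S5) shows that the integrand equals $W_j(\mathbf b)$ for every $s$.

For real $j$, integrate out the nodes after $j$ in (S5), in reverse order. The error of a real node $l$ off the route enters only through $X_l$, and yields $F_l$. The error of a real node on the route enters through $X_l$ and one derivative factor, and yields the measure (S4). What remains is the bounded function
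$$\phi(x_{\le j})=\sum_{q\in\rho:\,j_1=j}\int\prod_{l>j}\kappa_l.$$
Let $X_{<j}$ follow the g-formula law under $\mathbf b$, independently of $\epsilon_j$. For any mechanisms $m_j$ and $m_j+g$ with $[\![g]\!]_j<\infty$, we obtain
$$\int_0^1D\Psi(m+sg^{[j]})[g^{[j,\rho]}]\,ds=E\int_0^1g\,\phi(X_{<j},m_j+sg)\,ds=E\int_{m_j}^{m_j+g}\phi(X_{<j},y)\,dy.\tag{S6}$$
Take $m_j=m_j(\mathbf a')$ and $g=\Delta_j$. The inner integral on the right equals
$$\int\phi(X_{<j},y)\big[1\{f_j(\mathbf a')\le y\}-1\{f_j(\mathbf a)\le y\}\big]dy.$$
Averaging over $\epsilon_j$ produces the first factor in (4). $\square$

*Proof of Theorem 1.* For $(s,t)\in[0,1]^2$, let $m(s,t)$ assign to a route starting at $j$ the mechanism $m_j(\mathbf a')+s\Delta_j$ if the route is in $\rho$, and $m_j(\mathbf a')+t\Delta_j$ otherwise. Put $\Gamma(s,t)=\Psi\{m(s,t)\}$. Its four corner values are the four means in (2). By Lemma S1,
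$$\gamma(s,t):=\partial_s\Gamma(s,t)=D\Psi\{m(s,t)\}\Big[\sum_j\Delta_j^{[j,\rho]}\Big].$$
For a function $v$ on the square, define $\mathcal Av=\frac12\int_0^1\{v(s,0)+v(s,1)\}\,ds$. Then $\theta^\rho_{1/2}=\mathcal A\gamma$.

The operator $\mathcal A$ integrates against a probability measure with mean $(\frac12,\frac12)$. Expand $\gamma$ to first order about this point. The linear term integrates to zero. The remainder involves $D^3\Psi$ in three directions of size at most $\delta$. Thus
$$|\theta^\rho_{1/2}-\gamma(\tfrac12,\tfrac12)|\le C\delta^3.\tag{S7}$$

Next let $m_{(j)}(s,t)$ be the plain system with mechanism $m_j(\mathbf a')+s\Delta_j$ at $j$, and $m_l(\mathbf a')+t\Delta_l$ at every $l\ne j$. Put $\gamma_j(s,t)=D\Psi\{m_{(j)}(s,t)\}[\Delta_j^{[j,\rho]}]$. The same expansion gives
$$|\mathcal A\gamma_j-\gamma_j(\tfrac12,\tfrac12)|\le C\delta_j\delta^2.\tag{S8}$$

All these systems coincide at $(\frac12,\frac12)$, so $\gamma(\frac12,\frac12)=\sum_j\gamma_j(\frac12,\frac12)$. Lemma S2 gives $\mathcal A\gamma_j=\frac12\{W_j(\mathbf a')+W_j(\mathbf a)\}$. Summing (S8) and using (S7) yields $|\theta^\rho_{1/2}-W^\rho|\le C\delta^3$. Finally,
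$$\theta^\rho_\alpha-\theta^\rho_{1/2}=(\alpha-\tfrac12)\int_0^1\!\!\int_0^1\partial_t\partial_s\Gamma\,ds\,dt,$$
and the integrand is at most $C\delta^2$ in absolute value. $\square$

*Proof of Theorem 2.* By D1, $H\le B^2+B$. Consider the pair $\mathbf a^k,\mathbf a^{k-1}$, and put $d_j=\eta_j(\mathbf a^k)-\eta_j(\mathbf a^{k-1})$. At a terminal node, $\delta_j=[\![d_j]\!]_j$. At a real node that is not a child of $A_k$, $\delta_j=0$. At a real child, (3), D1, and D2 give $[\![e_j]\!]_j\le(B/K)^{1/2}$ under each history, so $\delta_j\le[\![d_j]\!]_j+2(B/K)^{1/2}$. By D2 and D3,
$$\delta\le B/K+2B^{3/2}K^{-1/2}.$$
Both assertions follow by summing the bound of Theorem 1 over $k$. $\square$

### S1.3 The regression-based representation

*Proof of Theorem 3.* Fix $k$, and write $\mathbf a=\mathbf a^k$, $\mathbf a'=\mathbf a^{k-1}$, and $\rho=\rho_k$. Fix $\mathbf b\in\{\mathbf a,\mathbf a'\}$. The inequality of Theorem 2 holds in both models, so it suffices to compare $W_j(\mathbf b)$ with $\tilde W_j(\mathbf b)$. Put
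$$d_j=\eta_j(\mathbf a)-\eta_j(\mathbf a'),\qquad v_j=\sigma_j^2(\mathbf a)-\sigma_j^2(\mathbf a'),\qquad\tau_j=[\![d_j]\!]_j+[\![v_j]\!]_j.$$
Leibniz's rule and the Cauchy–Schwarz inequality give $[\![\sigma_j^2]\!]_j\le C/K$. Hence $\sum_j\tau_j\le C/K$ by D2 and D3.

*Step 1: the first node of the route.* Let $m^\circ$ be the plain system with the nonrandom mechanism $\eta_j(\mathbf a')$ at $j$, and $m_l(\mathbf b)$ at every $l\ne j$. Define
$$T(m)=D\Psi(m)[d_j^{[j,\rho]}]+\tfrac12D^2\Psi(m)[v_j^{[j,\rho]},1^{[j]}],$$
where $1$ is the constant function and the second term is omitted for terminal $j$. Unless $j$ is a real child of $A_k$, we have $W_j(\mathbf b)=T(m^\circ)$ exactly.

For a real child, (S6) expresses $W_j(\mathbf b)$ as a difference of two integrals starting at $m^\circ$. They use $g=f_j(\mathbf a)-\eta_j(\mathbf a')$ and $g=e_j(\mathbf a')$, both of size $O(K^{-1/2})$. By Lemma S1, each integral equals
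$$D\Psi(m^\circ)[g^{[j,\rho]}]+\tfrac12D^2\Psi(m^\circ)[g^{[j,\rho]},g^{[j]}]+O(K^{-3/2}).$$
At $m^\circ$, the two integrands are $g$ and $g^2$ times quantities free of $\epsilon_j$. We may therefore replace the first direction by $(Eg)^{[j,\rho]}$, and the pair of directions by $(Eg^2)^{[j,\rho]}$ and $1^{[j]}$. The two values of $Eg$ differ by $d_j$, and those of $Eg^2$ by $v_j+d_j^2$. Since $[\![d_j^2]\!]_j=O(K^{-2})$,
$$W_j(\mathbf b)=T(m^\circ)+O(K^{-3/2}).\tag{S9}$$
For each $k$, this error occurs at no more than $B$ nodes.

*Step 2: a variance identity.* Let $l\ne j$ be real, and let $m$ be plain with $m_l=\eta_l$. Suppressing $\mathbf b$, we claim that
$$DT(m)[e_l^{[l]}]=0,\qquad D^2T(m)[e_l^{[l]},e_l^{[l]}]=D^2T(m)[(\sigma_l^2)^{[l]},1^{[l]}].\tag{S10}$$

First consider the functional (S5), with $z$ and all errors except $\epsilon_l$ fixed. Its integrand depends on the mechanism at $l$ only through its value $y$ and gradient $y'$ at $X_{<l}$. Write it as $G(y,y')$. It is affine in $y'$, because a route visits $l$ at most once.

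The first derivative in the direction $e_l$ is linear in $(e_l,\nabla e_l)$ and has mean zero. The second derivative is $G_{yy}e_l^2+2e_lG_{yy'}\cdot\nabla e_l$. Its coefficients are evaluated at $(\eta_l,\nabla\eta_l)$ and are free of $\epsilon_l$. Its mean over $\epsilon_l$ is therefore
$$G_{yy}\sigma_l^2+G_{yy'}\cdot\nabla\sigma_l^2,$$
which is also the mixed derivative in the directions $\sigma_l^2$ and $1$. This proves (S10) for the first term of $T$. For the second term, apply the same identities with $g=v_j$ at $m+s1^{[j]}$, and differentiate at $s=0$ by Lemma S1.

*Step 3: replacing mechanisms.* Expand $T$ along the systems $m+ue_l^{[l]}$, $0\le u\le1$. By (S10) and Lemma S1 with at most five derivatives,
$$T(m+e_l^{[l]})=T(m)+\tfrac12D^2T(m)[(\sigma_l^2)^{[l]},1^{[l]}]+O(\tau_jK^{-3/2}).$$
The same expansion holds when node $l$ is taken from the second model, whichever model supplies each other node. Compare the two right-hand sides, using linearity in $\sigma_l^2$ and Lemma S1 on the segment from $\eta_l$ to $\tilde\eta_l$. Replacing node $l$ then changes $T$ by at most
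$$C\tau_j\{[\![r_l(\mathbf b)]\!]_l+K^{-3/2}\}.$$
For terminal $l$, Lemma S1 gives this bound directly. It does so for $l=j$ as well, with $\mathbf a'$ in place of $\mathbf b$.

By the triangle inequality, $\sum_l\max_k[\![r_l(\mathbf a^k)]\!]_l\le\mathcal E$. Since $J\le BK$, replacing all nodes changes $T$ by at most $C\tau_j(\mathcal E+K^{-1/2})$. Replacing $d_j,v_j$ by $\tilde d_j,\tilde v_j$ changes it by at most a further $C[\![r_j(\mathbf a)-r_j(\mathbf a')]\!]_j$. With (S9) for both models,
$$\sum_j|W_j(\mathbf b)-\tilde W_j(\mathbf b)|\le\frac CK(\mathcal E+K^{-1/2})+C\sum_j[\![r_j(\mathbf a^k)-r_j(\mathbf a^{k-1})]\!]_j.$$
Average over $\mathbf b$ and sum over $k$. $\square$

### S1.4 Limits of identification

*Proof of Theorem 4.* Let the treatments be independent fair coins. For items 1–4, take $Z_0=L_0=M_0=0$ and
$$\begin{aligned}
Z_k&=Z_{k-1}+A_k/K+K^{-1/2}N_k,\\
L_k&=L_{k-1}+dA_k/K+K^{-1/2}\xi_k,\\
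M_k&=M_{k-1}+L_k/K+K^{-1/2}N_k',
\end{aligned}$$
where $d\in\{0,1\}$ and the $N_k,N_k'$ are independent standard normals. The outcome is $\cos(L_K-M_K)$ or $\sin(L_K-M_K)$, and the mediator process is $(M_k)$.

The error of $L_k$ is a pair $(U_{k0},U_{k1})$ with standard normal marginals. In the *reference model*, $\xi_k=U_{k0}$. We compare it with three alternatives.

- **Model I:** $\xi_k=U_{k,A_k}$, and the pair is independent.
- **Model II:** $\xi_k=U_{k,A_k}$, and the pair has density $\varphi(u_0)\varphi(u_1)\{1+\frac12(\cos u_0-e^{-1/2})\sin u_1\}$, where $\varphi$ is the standard normal density.
- **Model III:** $\xi_k=U_{k0}\cos(\pi KZ_k/2)+U_{k1}\sin(\pi KZ_k/2)$, and the pair is independent.

In every model, $\xi_k$ is standard normal given the past, so the observed laws agree. Conditions A1–A3 and D1–D3 hold with an absolute constant $B$, except for (3) in Model III.

Put $c_l=(K-l+1)/K$. Then $M_K$ equals $\sum_lc_l(L_l-L_{l-1})$ plus an independent standard normal variable. Define
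$$\bar c=K^{-1}\sum_lc_l\in[\tfrac12,1],\qquad v=1+K^{-1}\sum_l(1-c_l)^2,$$
and note that $v+2\bar c\le3$. For the switch at occasion $k$, let $\Gamma_k(s,t)$ be the mean outcome when $M_K$ is computed with $A_k=s$ and $L_K$ with $A_k=t$.

*Item 1.* Take $d=0$ and the cosine outcome. All effects vanish in the reference model. In Model I, $\Gamma_k(s,t)$ equals $e^{-v/2}$ for $s=t$ and $e^{-v/2-c_k/K}$ otherwise. Thus
$$|\Theta_\alpha|=|2\alpha-1|\sum_k(e^{-v/2}-e^{-v/2-c_k/K})\ge e^{-3/2}|\alpha-\tfrac12|.$$

*Item 2.* Take $d=0$ and the sine outcome. Again all effects vanish in the reference model. In Model II,
$$Ee^{i(xU_{k0}+yU_{k1})}=e^{-(x^2+y^2)/2}\Big\{1+\frac{i}{2e}(\cosh x-1)\sinh y\Big\}.$$
With $\zeta=K^{-1/2}$, this gives $\Gamma_k(0,0)=\Gamma_k(1,1)=0$, $\Gamma_k(0,1)\ge0$, and
$$\Gamma_k(1,0)=-\frac{e^{-v/2-c_k/K}}{2e}(\cosh\zeta-1)\sinh(c_k\zeta)\le-\frac{e^{-5/2}}4c_kK^{-3/2}.$$
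Hence $\Theta_{1/2}\le-e^{-5/2}K^{-1/2}/16$.

*Item 3.* Take $d=1$ and the sine outcome. Compute $M_K$ with all treatments equal to $s$, and $L_K$ with all equal to $t$. Then $L_K-M_K$ is normal with mean $t-s\bar c$. For $s\ne t$, its variance is $v$ in the reference model and $v+2\bar c$ in Model I. The two values of $\theta_\alpha(\mathbf 1,\mathbf 0)$ differ by
$$\{(1-\alpha)\sin\bar c+\alpha\sin1\}(e^{-v/2}-e^{-v/2-\bar c})\ge\tfrac12e^{-3/2}\sin\tfrac12.$$

*Item 4.* Take $d=1$, the sine outcome, and Model III. Switching $A_k$ shifts every $Z_l$ with $l\ge k$ by $1/K$. This rotates the coefficients of $\xi_l$ through a right angle, so its two versions are independent.

For $s\ne t$, the variable $L_K-M_K$ is therefore normal with variance $v+2\beta_k$, where $\beta_k=K^{-1}\sum_{l\ge k}c_l$. In the reference model its variance is $v$. In both, its mean is $\mu_k+(t-sc_k)/K$, where $\mu_k=K^{-1}\sum_{l<k}(1-c_l)\in[0,\frac12]$. The two values of $\Theta_{1/2}$ differ by
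$$\frac12\sum_k\{\sin(\mu_k+1/K)-\sin(\mu_k-c_k/K)\}(e^{-v/2}-e^{-v/2-\beta_k})\ge\frac{e^{-3/2}\cos(3/2)}{2K}\sum_k\beta_k.$$
This is bounded below because $K^{-1}\sum_k\beta_k=(K+1)(K+2)/(6K^2)\ge1/6$.

*Item 5.* Use only two intermediate variables, a categorical $Z\in\{0,1,2\}$ and the mediator $M=Z+K^{-1/2}N$, with $N$ standard normal. Let $Y=\sin\{2\pi(M-Z)/3\}$. For $\epsilon$ uniform on $\{0,1,2\}$, compare $Z=\epsilon$ with $Z=(\epsilon+A_1)\bmod3$. The observed laws agree, and A1–A3 and D1–D3 hold with an absolute constant.

In the first model all effects vanish. In the second, only occasion 1 contributes. There the two ordinary regime means are zero, and the two cross-world means are $\pm\sin(2\pi/3)e^{-2\pi^2/(9K)}$. Thus $\Theta_{1/2}\ge\sin(2\pi/3)e^{-2\pi^2/9}$. $\square$
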